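# A Short Proof that Atomic Splittable Flow Over Time Games with Right-Lipschitz Strategies Are Well-Defined

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the games of Adamik and Sering, finitely many players steer flow through a network with deterministic queues and positive transit times, and they may react to the current exit times of all edges. The first main theorem on these games says that every profile of right-Lipschitz strategies induces exactly one feasible flow over time. We give a short proof. It needs no regularity of the flow rates, no separate treatment of empty queues in the extension step, and no transfinite induction. Here *right-Lipschitz* means Lipschitz on a small box to the right of every point, which is the property the original proof uses. The formula printed in the original paper is weaker, and we show that under it both existence and uniqueness fail. For parallel edges between a common origin and a common destination, we also shorten the proof that an optimal Nash equilibrium exists. Finally, we show that the worst-case price of anarchy of these networks is 2, and not 1 as originally stated.

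## 1 Introduction

A company that routes a sizeable part of the traffic in a network will watch the congestion and adjust its routes. Adamik and Sering [1] model this by *atomic splittable flow over time games*. A strategy looks at the clock and at the exit times of the edges, and prescribes how the player's flow is split at each node.

This description is circular, because the splits create the queues that the strategies observe. Before payoffs can be discussed, one has to show that a strategy profile has one and only one outcome. Natural strategies also have jumps: a player will abandon an edge at the moment it becomes too slow. Theorem 2 of [1] addresses both issues, and our aim is a simple and complete proof of it.

**Related work.** Flows over time go back to Ford and Fulkerson [6], and the deterministic queuing model to Vickrey [10]. Koch and Skutella [9] and Cominetti, Correa and Larré [4] studied its equilibria with infinitesimal players. The facts on single edges that we use are standard. See [4, Section 2] for the queue dynamics, and Harrison and Reiman [8] for the reflection map, whose Lipschitz continuity appears here as Lemma 1.

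Adamik and Sering [1] extend a flow by solving an initial value problem for the cumulative inflows. To apply the Picard–Lindelöf theorem, they treat empty and non-empty queues separately and assert that the node inflows are right-Lipschitz. They conclude by transfinite induction.

The closest later work we know is by Graf, Harks and Markl [7], who build on Bayen et al. [2]. In a much more general framework, they obtain existence from the Kakutani–Fan–Glicksberg theorem and Zorn's lemma, and uniqueness under a Lipschitz condition on short extension intervals. Como and Nilsson [5] use a short-time contraction for queues with Lipschitz feedback on the service rates. We follow the same classical pattern. The idea that a discontinuous equation only needs regularity in the directions in which its solutions move is also known; see Bressan [3].

**Contribution and overview.** Section 2 recalls the model, in which all transit times are positive. Section 3 proves existence and uniqueness for all networks and all right-Lipschitz profiles. Three parts of the original argument disappear.

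- We look for the inflow *rates* among all bounded measurable functions, so no regularity has to be carried through the network.
- One observation replaces the case distinction on the queues: the longer of two queues is served at least as fast.
- The times up to which there is exactly one solution have a maximum, so no transfinite argument is needed.

What remains is one application of Banach's fixed point theorem. The first two changes also close gaps in the original proof.

The hypothesis needs care. We use local Lipschitz continuity from the right, as described in words in [1] and as used in the proof there. The accompanying formula in [1] only compares the points of a box with its corner. Proposition 4 shows that the theorem is false under that weaker condition.

Section 4 treats parallel edges with a common origin and destination. A single cut bound shows that the equilibrium of [1] is optimal and that every equilibrium achieves at least half of the optimum. This factor is tight, which corrects Theorem 6 of [1].

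## 2 Atomic Splittable Flow Over Time Games

**Game setting.** Let $G=(V,E)$ be a finite directed graph with transit times $\tau_e>0$ and capacities $\nu_e>0$. We write $\delta_u^-$ and $\delta_u^+$ for the edges entering and leaving $u$. Each player $j$ of a finite set $P$ has an origin $s_j$, a destination $t_j$ and a supply rate $d_j>0$. The game ends at time $H>0$.

**Flow dynamics.** A flow over time consists of non-negative integrable inflow and outflow rates $f^+_{e,j}$ and $f^-_{e,j}$. Their integrals from time $0$ are $F^\pm_{e,j}$, and omitting $j$ means summing over all players. Rates are identified if they agree almost everywhere, and relations between rates are meant in this sense. Inflows are extended by zero beyond the interval on which they are given, so that the edge dynamics are defined for all $\theta\ge0$.

The rate that player $j$ has to forward at a node $u\ne t_j$ is
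$$C_{u,j}(\theta)=d_j\cdot\mathbf 1_{u=s_j}+\sum_{e\in\delta_u^-}f^-_{e,j}(\theta),$$
and $C_{t_j,j}=0$. The *queue length* and the *exit time* of $e$ are
$$z_e(\theta)=F_e^+(\theta)-F_e^-(\theta+\tau_e),\qquad T_e(\theta)=\theta+\tau_e+z_e(\theta)/\nu_e .$$
The flow is *feasible* if
$$\sum_{e\in\delta_u^+}f^+_{e,j}(\theta)=C_{u,j}(\theta)\quad\text{for }\theta<H,\tag{1}$$
$$F^-_{e,j}(\theta+\tau_e)\le F^+_{e,j}(\theta),\tag{2}$$
$$f_e^-(\theta+\tau_e)=\begin{cases}\nu_e&\text{if }z_e(\theta)>0,\\ \min\{f_e^+(\theta),\nu_e\}&\text{otherwise,}\end{cases}\tag{3}$$
$$f^-_{e,j}(\theta)=\frac{f^+_{e,j}(\phi)}{f^+_e(\phi)}\,f^-_e(\theta)\quad\text{for }\theta\ge\tau_e\text{ and }\phi=\max T_e^{-1}(\theta),\tag{4}$$
where $0/0:=0$. By (2), nothing leaves $e$ before time $\tau_e$, and $z_e\ge0=z_e(0)$. Since $\nu_eT_e'(\theta)=f_e^+(\theta)+\nu_e-f_e^-(\theta+\tau_e)$, condition (3) gives
$$f_e^+/\nu_e\;\le\;T_e'\;\le\;1+f_e^+/\nu_e,\tag{5}$$
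with equality on the left wherever $z_e>0$ or $f_e^+\ge\nu_e$.

When several flows are involved, a superscript indicates which one is meant.

**Lemma 1.** *If $f$ and $h$ satisfy (2) and (3) on an edge $e$, then $|z^f_e(\theta)-z^h_e(\theta)|\le\int_0^\theta|f_e^+-h_e^+|$ for all $\theta$.*

*Proof.* Suppose $z_e^f(\theta)>z_e^h(\theta)$, and let $\xi<\theta$ be the last time at which the two queues were equal. On $(\xi,\theta]$ the first queue is non-empty and is served at rate $\nu_e$. The second is served at rate at most $\nu_e$. Hence $z^f_e(\theta)-z^h_e(\theta)\le\int_\xi^\theta(f_e^+-h_e^+)$. ∎

As in [1], we describe a flow by its inflow rates alone. This rests on the following standard fact about a single edge. It involves no strategies and is taken as part of the model in [1]. The appendix contains a proof.

**Lemma 2.** *For any inflow rates into $e$ there are unique outflow rates satisfying (2)–(4). The outflow rates before time $a+\tau_e$ depend only on the inflow rates before time $a$. Moreover, $F^-_{e,j}(T_e(\theta))=F^+_{e,j}(\theta)$ for all $j$ and $\theta$.*

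**Strategies and payoffs.** At time $\theta$ the players observe $(\theta,T(\theta))\in\mathcal I:=[0,H)\times\mathbb R^E_{\ge0}$. A *strategy* of player $j$ is a map $g_j\colon\mathcal I\to[0,1]^E$ with $\sum_{e\in\delta_u^+}g_{e,j}=1$ for all $u\neq t_j$. A flow *follows* the profile $g=(g_j)_{j\in P}$ if
$$f^+_{e,j}(\theta)=g_{e,j}(\theta,T(\theta))\cdot C_{u,j}(\theta)\qquad\text{for }e=uv\in E,\ j\in P,\ \theta<H.\tag{6}$$
Note that (6) implies (1). The payoff of player $j$ is $\rho_j=\sum_{e\in\delta^-_{t_j}}F^-_{e,j}(H)$.

All finite-dimensional norms are maximum norms. A strategy is *right-Lipschitz* if for every $I\in\mathcal I$ there are $\varepsilon,L>0$ such that it is $L$-Lipschitz on the box
$$Q_\varepsilon(I):=\big(I+[0,\varepsilon]\times[0,\varepsilon]^E\big)\cap\mathcal I .$$
Such a strategy may have infinitely many jumps, and neither $\varepsilon$ nor $L$ has to be uniform in $I$.

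## 3 Existence and Uniqueness

**Theorem 3** (Adamik and Sering [1, Theorem 2])**.** *For every game as in Section 2 and every profile $g$ of right-Lipschitz strategies, exactly one feasible flow over time follows $g$.*

The idea is that, for a short while after any time $a$, the factor $C_{u,j}$ in (6) is already fixed by the past. The other factor sees the new inflow only through the queues, and in a short time these change little. So the right-hand side of (6) is a contraction.

*Proof.* Put $M:=\max_jd_j+\sum_e\nu_e$ and $K:=|P|/\min_e\nu_e$. By (3), we always have $C_{u,j}\le M$. A *solution on $[0,a)$* is a vector of inflow rates on $[0,a)$ that satisfies (6) on this interval. Solutions are bounded by $M$. By Lemma 2, the validity of (6) before a given time depends only on the inflow rates before that time.

Let $A$ be the set of all $a\in[0,H]$ for which there is exactly one solution on $[0,a)$. It contains $0$, and it contains its supremum. Indeed, if $a_n\uparrow a$ with $a_n\in A$, then the solutions on the intervals $[0,a_n)$ extend one another, and their union is the only solution on $[0,a)$.

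Let $a:=\max A$, with solution $f^*$, and suppose that $a<H$. Choose $\varepsilon$ and $L$ such that all strategies are $L$-Lipschitz on $Q:=Q_\varepsilon(a,T^{f^*}(a))$, and set
$$\delta:=\min\Big\{H-a,\ \min_e\tau_e,\ \frac{\varepsilon}{1+KM},\ \frac1{2KLM}\Big\}.$$
Let $X$ be the set of measurable inflow vectors $[0,a+\delta)\to[0,M]^{E\times P}$ that extend $f^*$. It is non-empty, and complete for the essential supremum norm. For $f\in X$, let $\Phi f$ equal $f^*$ on $[0,a)$ and the right-hand side of (6) on $[a,a+\delta)$. For all $f,h\in X$, the following holds on $[a,a+\delta)$:

1. $C^f=C^h$, by Lemma 2 and $\delta\le\min_e\tau_e$.
2. $(\theta,T^f(\theta))\in Q$, since $0\le (T^f_e)'\le1+KM$ by (5).
3. $\|T^f(\theta)-T^h(\theta)\|\le K\delta\,\|f-h\|_\infty$, by Lemma 1.

By item 2, the function $g(\theta,T^f(\theta))$ is continuous on $[a,a+\delta)$. So $\Phi f$ is measurable and belongs to $X$. The three items together give
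$$\|\Phi f-\Phi h\|_\infty\le M\cdot L\cdot K\delta\,\|f-h\|_\infty\le\tfrac12\|f-h\|_\infty .$$
By Banach's fixed point theorem, $\Phi$ has exactly one fixed point. Every solution on $[0,a+\delta)$ extends $f^*$ and hence lies in $X$, so these solutions are precisely the fixed points of $\Phi$. Thus $a+\delta\in A$, a contradiction. Therefore $H\in A$. ∎

The same proof works if, on each box, the strategies are $L$-Lipschitz in $T$ and merely measurable in $\theta$, because $g(\theta,T^f(\theta))$ is then still measurable. This includes all measurable strategies that depend on time only.

**Comparison with the original proof.** Two of the steps we avoid can actually fail. Write $x=\theta-a$.

First, node inflows need not be right-Lipschitz. Let two players feed an edge with unit capacity and a non-empty queue at rates $x^2$ and $x-x^2$. Then $T_e(\theta)=T_e(a)+x^2/2$, so the first player's outflow rate at time $T_e(a)+y$ is $\sqrt{2y}$.

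Second, there need not be an interval starting at $a$ on which a queue stays empty or stays non-empty. The queue $z_e=x^4\sin^2(1/x)$ arises from the Lipschitz inflow rate $\nu_e+z_e'$.

**The Lipschitz condition.** The formula printed in [1] only asks that for every $I$ there are $\varepsilon,L>0$ with
$$\|g_j(I')-g_j(I)\|\le L\,\|I'-I\|\qquad\text{for all }I'\in Q_\varepsilon(I).\tag{7}$$
This is not enough. Our example imitates Yablo's paradox [11].

**Proposition 4.** *In a game with one player and three parallel edges, there is a strategy satisfying (7) that no feasible flow follows. There is another one that at least two feasible flows follow.*

*Proof.* Let $e_1,e_2,e_3$ have unit transit times and capacities, and let $d=4$ and $H=2$. During $[0,1)$ the player splits her flow evenly between $e_1$ and $e_2$. Both queues then stay non-empty on $[1,2)$. By (5), the observable quantities $x:=T_{e_1}-3$ and $y:=T_{e_2}-3$ are the volumes sent into $e_1$ and $e_2$ since time $1$.

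For $n\ge1$, *round $n$* is the interval $[1+2^{-n},1+2^{1-n})$, so larger indices come earlier. Divide each round into two half-open halves. To *feed* an edge means to give it the share $2^{-n-1}$ of the supply. Over half a round this is a volume of $4^{-n}$. Put $\sigma_n:=\sum_{m>n}4^{-m}<4^{-n}$. The strategy in round $n$ is:

- in the first half, feed $e_2$ if and only if $x\ge\sigma_n$;
- in the second half, feed $e_1$ if and only if $y<4^{-n}$.

From time $1$ on, all other flow goes into $e_3$.

At a point $I$ with $\theta\ne1$, the strategy is constant on some box $Q_\varepsilon(I)$. At $\theta=1$, condition (7) holds with $L=1$, because $2^{-n-1}\le\theta'-1$ for every $\theta'$ in round $n$.

Suppose a feasible flow follows this strategy. In each half the tested quantity is constant, so the edge is fed throughout or not at all. In the first half of round $n$, we have $x\ge\sigma_n$ exactly if $e_1$ was fed in all earlier rounds. In the second half, we have $y<4^{-n}$ exactly if $e_2$ was not fed in round $n$. Hence

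> $e_1$ is fed in a round if and only if it was not fed in some earlier round.

In particular, there is a round $m$ in which $e_1$ is not fed. Then it is fed in all rounds $m+1,m+2,\dots$, which violates the rule for round $m+1$.

For the second claim, replace the test $y<4^{-n}$ by $y\ge4^{-n}$. Condition (7) holds as before. Now the flow that feeds both edges in every round follows the strategy, and so does the flow that never feeds either. ∎

## 4 Nash Equilibria in Parallel-Edge Networks

In this section all edges lead from the common origin to the common destination. All strategies are right-Lipschitz, so the payoffs are defined by Theorem 3, and equilibria are pure.

Let $D:=\sum_jd_j$, and let $\mathrm{OPT}$ be the largest total payoff of a feasible flow. By (2) and (3), we have $F_e^-(H)\le F_e^+(\theta)+\nu_e(H-\tau_e-\theta)^+$. Summing over the edges gives a cut bound in the style of [6]:
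$$\mathrm{OPT}\le B(\theta):=D\theta+\sum_{e\in E}\nu_e(H-\tau_e-\theta)^+\qquad\text{for all }\theta\in[0,H].\tag{8}$$

An edge is *active* while $T_e<H$. By Lemma 2, a player's payoff is the volume she sends into active edges. For a given flow, let $r$ be the first time at which no edge is active. Then
$$\rho_j\le d_jr,\quad\text{with equality if $j$ uses only active edges before time $r$.}\tag{9}$$

The *proportional strategy* of [1] splits the supply among the active edges in proportion to their capacities, and uses a fixed split if no edge is active. It is constant on a box to the right of each point, hence right-Lipschitz.

**Theorem 5** ([1, Lemma 3 and Theorem 5])**.** *On parallel edges, the proportional strategies form a Nash equilibrium with total payoff $\mathrm{OPT}$.*

*Proof.* Let $\theta_0$ be the first time at which the active edges have total capacity at most $D$. Before $\theta_0$ no queue forms, and a volume of $D\theta_0$ enters active edges. From $\theta_0$ on, every active edge has inflow rate at least $\nu_e$, so $f_e^+=\nu_eT_e'$ by (5). Each edge therefore receives a further volume of $\nu_e(H-\tau_e-\theta_0)^+$ while it is active. The total payoff is $B(\theta_0)$, which equals $\mathrm{OPT}$ by (8). By (9), player $j$ receives $d_j\,\mathrm{OPT}/D$.

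The rest is as in [1]. If $j$ deviates, then (9) gives $\rho_j/d_j\le r=\rho_i/d_i$ for all $i\ne j$ in the new flow. Hence $D\rho_j/d_j\le\sum_i\rho_i\le\mathrm{OPT}$, and she does not gain. ∎

Theorem 6 of [1] states that *every* equilibrium is optimal. Its proof lets a player shift flow without accounting for the reaction of the others. The correct statement is the following.

**Theorem 6.** *On parallel edges, every Nash equilibrium has total payoff at least $\mathrm{OPT}/2$. For every $n\ge2$ there is a game with $n$ players and two edges that has an equilibrium of total payoff $n^2$, while $\mathrm{OPT}\ge2n^2-n-1$. Hence the supremum of the price of anarchy over these games is $2$.*

*Proof.* In any feasible flow, $T_e(r)\ge H$ implies $z_e(r)\ge\nu_e(H-\tau_e-r)^+$. At time $r$ the queues hold a volume of at most $Dr$, so $\mathrm{OPT}\le B(r)\le2Dr$. By (9), the proportional strategy thus guarantees player $j$ at least $d_j\,\mathrm{OPT}/(2D)$, whatever the others do. She gets at least this much in every equilibrium. Summing over $j$ proves the first claim.

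For the second claim, let $d_j=n$ for all $n$ players and $H=n(n-1)+1$. Take two edges with
$$\tau_{e_1}=1,\quad\nu_{e_1}=1,\qquad\tau_{e_2}=H-1,\quad\nu_{e_2}=n^2 .$$
Each player sends everything into $e_1$ if $T_{e_1}<H$, and everything into $e_2$ otherwise. This strategy is right-Lipschitz. No queue forms on $e_2$, so it is active until time $1$, and each player receives at least $n$.

Now let one player use any strategy, including the given one. While $e_1$ is active, the others send flow into it at rate $n(n-1)=H-1$. By (5), it is inactive from time $1$ at the latest, and so is $e_2$. Thus $r\le1$, and the player receives at most $n$. The profile is therefore an equilibrium with total payoff $n^2$.

Sending rate $1$ into $e_1$ and rate $n^2-1$ into $e_2$ instead delivers $(H-1)+(n^2-1)=2n^2-n-1$. ∎

For $n=2$, the equilibrium already delivers only $4$ units where $5$ are possible.

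## 5 Further Research

Theorem 6 leaves open the exact price of anarchy for a fixed number of players. One may also ask which natural refinement of Nash equilibria excludes the inefficient examples. Finally, we have not addressed the question from [1] of whether equilibria exist beyond parallel edges.

## Appendix: Proof of Lemma 2

We drop the index $e$. The treatment of the total flow follows [4, Section 2]. We use that a non-decreasing, locally absolutely continuous function $T$ maps a measurable set $N$ to a set of measure at most $\int_NT'$.

*Existence.* Put $Y(\theta):=F^+(\theta)-\nu\theta$ and $z(\theta):=Y(\theta)-\min_{[0,\theta]}Y\ge0$. The function $z-Y$ is Lipschitz, non-decreasing, and locally constant where $z>0$. So, almost everywhere, $z'=f^+-\nu$ where $z>0$, and $0=z'\ge f^+-\nu$ where $z=0$.

Set $f^-:=0$ on $[0,\tau)$ and $f^-(\theta+\tau):=f^+(\theta)-z'(\theta)$. This outflow has queue length $z$ and satisfies (3), hence also (5). The queue is non-empty on $[\theta,\theta+z(\theta)/\nu)$, so
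$$F^-(T(\theta))=F^-(\theta+\tau)+z(\theta)=F^+(\theta).$$

Since $0\le f_j^+\le\nu T'$, the rule $F_j^-(T(\theta)):=F_j^+(\theta)$ defines non-decreasing $\nu$-Lipschitz functions on $[\tau,\infty)$. Extend them by zero to $[0,\tau)$ and let $f_j^-$ be their derivatives. The functions $F_j^-$ sum to $F^-$, and they satisfy (2) because $T(\theta)\ge\theta+\tau$.

The map $T$ sends null sets, and the set $\{T'=0\}$, to null sets. So for almost every $\theta\ge\tau$ the chain rule applies at $\phi=\max T^{-1}(\theta)$ with $T'(\phi)>0$. It gives $f_j^-(\theta)=f_j^+(\phi)/T'(\phi)$ for all $j$, which implies (4).

*Uniqueness and dependence on the past.* Let two flows satisfy (2)–(4) and have the same inflow rates on $[0,a)$. By Lemma 1, they have the same $z$ and $T$ on $[0,a]$. By (3), their total outflow rates agree before time $a+\tau$. For $\tau\le\theta<a+\tau$, the time $\phi$ in (4) is less than $a$ and is the same for both flows. As $T$ maps null sets to null sets, (4) shows that the individual outflow rates agree almost everywhere before $a+\tau$. Letting $a\to\infty$ gives uniqueness. ∎
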